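# The greedy algorithm can be exponential for an exact 2-flip neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract** Call a function on binary vectors $k$-exact if, after any linear function is added to it, every local minimum with respect to at most $k$ flips is global. Chubanov proved that the greedy algorithm minimizes such a function in a number of steps polynomial in the dimension $n$ and the bit length of the values, and in a strongly polynomial number of steps if the function is linear. We show that the second statement fails for nonlinear functions already for $k=2$. The greedy algorithm can make $2^n/n^{O(1)}$ steps, necessarily on values of exponential bit length. For integer values in $[0,R]$, its worst case is $\Theta(n\log R)$ whenever $n^2\le R\le 2^{2^{(1-\varepsilon)n}}$, with $\varepsilon>0$ fixed. Maximizing the improvement per flip instead takes at most $n$ steps for $k=2$, but can be exponential for $k=5$. For a larger absolute constant $k$, both rules are exponential even if they may flip a sufficiently small constant fraction of the coordinates in each step.

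**Keywords** Binary optimization · Greedy algorithm · Exact neighborhoods · Strong polynomiality · Discrete convexity

## 1 Introduction and formulation of the main result

Let $S\subseteq\{0,1\}^n$ and $f:S\to\mathbb R$. We study local search for the problem

$$\min\{f(x):x\in S\}.\tag{1.1}$$

Write $|x-y|$ for the Hamming distance, and let

$$N_k(x)=\{y\in S:|y-x|\le k\}$$

be the $k$-flip neighborhood. We call $f$ *$k$-exact* if, for every linear function $h$, every point $x$ that minimizes $f+h$ over $N_k(x)$ also minimizes $f+h$ over $S$. The *greedy algorithm of radius $r$* repeatedly moves from $x$ to a minimizer of $f$ over $N_r(x)$, and stops when $x$ is itself such a minimizer.

Chubanov [3] considered neighborhoods that are exact for a whole class of functions closed under adding linear functions. The $k$-exact functions form the largest such class for $N_k$. By [3, Theorem 4.1], the greedy algorithm of radius $k$ makes $O(n\log(nR))$ steps on a $k$-exact function with integer values in $[0,R]$. By [3, Corollary 4.2], it makes $O(n^2\log n)$ steps if $f$ is linear, whatever the coefficients are.

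We ask whether a bound on the radius can replace linearity in the last statement. That is, for fixed $k$, is the number of greedy steps on a $k$-exact function polynomial in $n$ alone?

The classical examples suggest that it is. Up to sign, gross substitutes valuations [9], valuated matroids and the valuated delta-matroids of Dress and Wenzel [6] are 2-exact. Steepest descent bounds that do not involve the function values are known for M-convex functions and their relatives [16]. Larger classes, defined by short edges in the subdivision induced by $f$, appear in the work of Cheung et al. [2] and of Nguyen and Vohra [17].

Our main result, Theorem 4.1, gives a negative answer at the first possible radius. For $k=1$ there are at most $n$ steps. For $k=2$ the greedy algorithm can visit a $1/n^{O(1)}$ fraction of the entire cube, without meeting a tie. The same construction shows that the bound $O(n\log R)$ is attained for $n^2\le R\le2^{2^{(1-\varepsilon)n}}$. For sets of fixed cardinality, the corresponding threshold lies between single and double exchanges. The problems themselves are easy: a $k$-exact function on the cube can be minimized with as many evaluations as a single greedy step uses.

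We also examine how the answer depends on the rule. By *steepest descent* we mean the rule that maximizes $(f(x)-f(y))/|y-x|$ over the neighborhood. On 2-exact functions it needs at most $n$ steps (Theorem 2.2). If the improvement of a double flip is divided by a fixed $\alpha\in[1,2)$ instead of 2, the rule becomes exponential (Theorem 5.1). Steepest descent is itself exponential on 5-exact functions (Theorem 5.2). Finally, for an absolute constant $k_0$, a single $k_0$-exact function defeats all these rules for every radius up to $cn$, where $c>0$ is a constant (Theorem 5.3).

Earlier lower bounds concern different settings. Exponential steepest ascents for single flips are known from long path problems [11] and from sparse valued constraint problems [12, 13]. In those landscapes the neighborhood does not stay exact under all linear perturbations. The lower bounds of Le Bodic et al. [15] and Deza et al. [5] concern scaling algorithms with linear objectives, for which greedy steps satisfy the strongly polynomial bound above. Like the long path problems, our functions are built along a long path in the cube. The difficulty is to keep the algorithm on that path without creating a false local minimum for any linear perturbation.

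Throughout, $x^I$ is obtained from $x$ by flipping the coordinates in $I$, and $x^i=x^{\{i\}}$. We write $t_+=\max\{t,0\}$. A point is *even* or *odd* according to its number of ones. For fixed $x$, the function $y\mapsto|y-x|$ is affine on the cube. In all lower bounds, $n$ is sufficiently large.

## 2 Upper bounds

Fix $x\in S$ and consider the perturbed functions used in [3]:

$$g_\mu(y)=f(y)+\mu|y-x|.$$

We follow their minimizers as $\mu$ decreases, as is done for linear objectives in [1].

**Lemma 2.1** *Let $f$ be $k$-exact, and let $z_0$ minimize $g_\mu$ for some $\mu>0$. Then there is a sequence $z_0,\dots,z_q$, ending at a minimizer of $f$, such that each $z_i$ minimizes $g_{\mu_i}$ for some $\mu_i>0$, and*

$$|z_{i+1}-z_i|\le k,\qquad |z_{i+1}-x|>|z_i-x|.$$

*Proof* Suppose that $z_i$ does not minimize $f$, and let $\nu>0$ be the least parameter for which it minimizes $g_\nu$. For every $\mu\in[0,\nu)$, some point of $N_k(z_i)$ is better than $z_i$ for $g_\mu$. One such point $z_{i+1}$ works for a sequence of parameters tending to $\nu$. It therefore ties with $z_i$ at $\nu$ and is farther from $x$. Since distances are bounded, the sequence ends. ∎

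The following is the bound of [3] with the radius made explicit.

**Theorem 2.1** *Let $f$ be $k$-exact with integer values in $[0,R]$, where $R\ge1$, and let $r\ge k$. The greedy algorithm of radius $r$ makes at most $1+\frac{n}{r-k+1}\ln R$ steps.*

*Proof* Let $x$ be the current point and $OPT$ the optimal value. Apply Lemma 2.1 with $z_0=x$ and large $\mu$. Either $N_r(x)$ contains an optimal solution, or some minimizer $z$ of a function $g_\mu$, $\mu>0$, has distance $d\in[r-k+1,r]$ from $x$. In the second case,

$$f(x)-f(z)\ge\mu d,\qquad f(z)-OPT\le\mu(n-d).$$

Thus $f(z)-OPT\le(1-d/n)(f(x)-OPT)$. The greedy step is at least as good, and a gap smaller than 1 is zero. ∎

**Theorem 2.2** *If $f$ is 2-exact, then the total number of flips made by steepest descent over $N_2$ equals the distance from the initial point to the nearest optimal solution. In particular, there are at most $n$ steps.*

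*Proof* Suppose that the rule moves from $x$ to $y$ with ratio $\lambda>0$. Then $x$ minimizes $g_\lambda$ over $N_2(x)$, and hence over $S$. So does $y$. Apply Lemma 2.1 with $z_0=y$.

A move of at most two flips that increases the distance from $x$ flips only coordinates that still agree with $x$. Hence $|z_q-y|=|z_q-x|-|y-x|$. The point $z_q$ minimizes both $f$ and some $g_\mu$ with $\mu>0$, so it is an optimal solution nearest to $x$. The distance to the optimal set therefore drops by $|y-x|$. ∎

Suppose that $f$ is 1-exact and the radius is 1, or that $f$ is 2-exact, the radius is 2, and all points of $S$ have the same parity. Then every greedy step is a steepest descent step over $N_2$, and Theorem 2.2 applies to the greedy algorithm. This recovers bounds of the kind proved in [16].

For completeness we record that (1.1) is easy for every fixed $k$. The idea of releasing one coordinate at a time is known from the linear case [1, 4].

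**Observation 2.1** *Given a point of $S$, a $k$-exact function can be minimized by at most $n$ improving moves, examining at most $\sum_{i=0}^k\binom ni$ points in total.*

*Proof* Let $S_j$ consist of the points of $S$ that agree with the initial point after coordinate $j$. Suppose that $x$ minimizes $f$ over $S_{j-1}$ and that $\Delta=f(x)-\min_{S_j}f>0$. For large $K$ and small $\eta>0$, the points better than $x$ for

$$f(y)+(\Delta-\eta)|y_j-x_j|+K\sum_{i>j}|y_i-x_i|$$

are exactly the minimizers of $f$ over $S_j$. One of them lies in $N_k(x)$. At stage $j$ it therefore suffices to try the flip sets of size at most $k$ whose largest element is $j$. ∎

## 3 Long paths in the cube

A path $p_0,\dots,p_M$ of single flips has *spread* $\sigma$ if

$$|p_s-p_t|\ge\min\{|s-t|,\sigma\}\quad\text{for all }s,t.$$

On such a path no coordinate is flipped twice within $\sigma$ consecutive steps. Also, $|p_s-p_t|<\sigma$ implies $|p_s-p_t|=|s-t|$. These paths are studied in the theory of circuit codes [14, 18]. We include a construction with the parameters that we need.

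**Lemma 3.1** *The cube $\{0,1\}^n$ contains paths starting at $p_0=0$ with the following parameters:*

*(i) any fixed spread $\sigma$, and $M\ge2^n/n^{O(1)}$;*

*(ii) spread $\lfloor cn\rfloor$ and $M\ge2^{(1-\varepsilon)n}$, for any fixed $\varepsilon\in(0,1)$ and a suitable $c=c(\varepsilon)>0$.*

*Proof* Put

$$D=\sigma+1,\qquad V=\sum_{i\le D}\binom ni,\qquad l=\lceil2\log_2V\rceil,\qquad n'=n-3l.$$

Since $V\le(en/D)^D$, we have $3l=O(\log n)$ in case (i). In case (ii) we have $3l\le\varepsilon n$ if $c$ is small.

Color $\{0,1\}^{n'}$ greedily with $V$ colors so that distinct points of one color have distance greater than $D$. A maximal packing in $\{0,1\}^l$ gives at least $2^l/V\ge V$ words at mutual distance greater than $D$. Use these words as the colors. We obtain a map $\chi$ such that, for $u\ne v$,

$$|u-v|>D\quad\text{or}\quad|\chi(u)-\chi(v)|>D.\tag{3.1}$$

Let $u_0,u_1,\dots$ be a Hamilton path of $\{0,1\}^{n'}$. A point of the $n$-cube consists of a data part of length $n'$ and three registers of length $l$. Start at $(u_0,\chi(u_0),\chi(u_0),\chi(u_0))$. In stage $i$, first change the data part to $u_i$. Then update the three registers, in order, from $\chi(u_{i-1})$ to $\chi(u_i)$ along shortest paths. Each stage has at least four steps, so $M\ge2^{n'}$.

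Given $s<t$, choose a register that is in the middle of an update at neither time. Let $i\le j$ be its numbers of completed updates at these times.

If $i=j$, this register is untouched between $s$ and $t$. In that interval the data part changes at most once and each other register undergoes at most one update. Thus $|p_s-p_t|=t-s$.

If $i<j$, the register contains $\chi(u_i)$ and $\chi(u_j)$, while the data parts are within distance 1 of $u_i$ and $u_j$. By (3.1), $|p_s-p_t|\ge D-1=\sigma$.

Finally, complement coordinates to obtain $p_0=0$. ∎

## 4 Greedy algorithm for the 2-flip neighborhood

Exactness will follow from a pairing lemma.

**Lemma 4.1** *Let $m$ be even, let $\tau_1,\dots,\tau_m\in\{-1,1\}$, and put*

$$v(u)=(-\tau_1,\dots,-\tau_u,\tau_{u+1},\dots,\tau_m),\qquad u=0,\dots,m.$$

*The set $\{1,\dots,m\}$ can be partitioned into pairs so that, for each $u$, the pair sums $v_a(u)+v_b(u)$ are all nonnegative or all nonpositive.*

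*Proof* Let $H_u$ be the sum of the entries of $v(u)$. These numbers are even, $H_u-H_{u-1}=-2\tau_u$, and $H_m=-H_0$. In particular, some $H_u$ is zero.

Arrange $0,\dots,m$ on a cycle by identifying $0$ and $m$, and give the label $u$ to the edge from $u-1$ to $u$. The function $|H_u|$ is well defined on this cycle and changes by exactly 2 along each edge. For each $j\ge1$, the set $\{u:|H_u|\ge2j\}$ is a disjoint union of maximal proper arcs. Pair the labels of the two edges bounding each arc. Every label is used exactly once.

Consider a pair $a<b$. If its arc is $\{a,\dots,b-1\}$, then $H$ has a constant sign $\zeta$ on it, and $\tau_a=-\zeta$, $\tau_b=\zeta$. The pair sum is $2\zeta$ on the arc and zero elsewhere.

Otherwise the arc is $\{b,\dots,m\}\cup\{0,\dots,a-1\}$. If $\zeta$ is the sign of $H_0$, then $\tau_a=\tau_b=\zeta$. The pair sum is $2\zeta$ for $u<a$, zero for $a\le u<b$, and $-2\zeta$ for $u\ge b$.

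In both cases, a nonzero pair sum has the sign of $H_u$. ∎

Let $\theta$ be a positive even integer, and take a path of spread greater than $2\theta$ with $p_0=0$. For weights $w_s\ge0$, define

$$F(y)=\sum_{s\text{ even}}w_s\,(\theta-|y-p_s|)_+ .\tag{4.1}$$

The next lemma allows us to raise the values at odd points freely. It has an unweighted precedent: all even sets together with any family of odd sets form a delta-matroid [8].

**Lemma 4.2** *Let $f=F$ at the even points and $f\ge F$ at the odd points of the cube. Then $f$ is 2-exact.*

*Proof* Put $\ell_s(y)=\theta-|y-p_s|$ for even $s$. This function is affine, changes by $\pm1$ under each flip, and has the same parity as $y$. Let $h$ be linear, and write $G=F+h$ and $g=f+h$.

First let $x$ be odd. Then no $\ell_s(x)$ is zero. Each term $(\ell_s)_+$ therefore has an affine minorant, either $\ell_s$ or $0$, that agrees with it on $N_1(x)$. Consequently,

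$$G(x^I)\ge\sum_{i\in I}G(x^i)-(|I|-1)G(x).$$

We have $g\ge G$, with equality at the even points $x^i$. Hence, for nonempty $I$,

$$g(x^I)-g(x)\ge\sum_{i\in I}\bigl(g(x^i)-g(x)\bigr).\tag{4.2}$$

Now let both $x$ and $|I|$ be even. We claim that $I$ can be partitioned into pairs $I_1,\dots,I_q$ such that

$$g(x^I)-g(x)\ge\sum_{j=1}^q\bigl(g(x^{I_j})-g(x)\bigr).\tag{4.3}$$

All points in (4.3) are even, so we may check it for each term of $G$. For $h$ it is an equality. If $\ell_s(x)\ne0$, then $|\ell_s(x)|\ge2$, and $(\ell_s)_+$ has an affine minorant that agrees with it on $N_2(x)$. Such a term satisfies the inequality for every partition.

It remains to treat $T=\{s\text{ even}:\ell_s(x)=0\}$, which we may assume is nonempty. The points $p_s$, $s\in T$, have mutual distances at most $2\theta$. The subpath from $\min T$ to $\max T$ therefore flips no coordinate twice.

List first the elements of $I$ flipped on this subpath, in the order in which they are flipped, and then the others. The number $\ell_s(x^i)-\ell_s(x)\in\{-1,1\}$ changes sign exactly when the path flips $i$. Thus the vectors $(\ell_s(x^i))_{i\in I}$, $s\in T$, all have the form $v(u)$ of Lemma 4.1 for a common $\tau$.

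Take the pairs given by that lemma. For each $s\in T$, the numbers $\ell_s(x^{I_j})$ have no opposite signs, and their sum is $\ell_s(x^I)$. Their positive parts therefore sum to $(\ell_s(x^I))_+$. This proves (4.3).

Finally, let $x$ minimize $g$ over $N_2(x)$. If $x$ is odd, it is optimal by (4.2). If $x$ is even, it is optimal among the even points by (4.3). Suppose that $\delta=g(x)-g(z)>0$ for an odd point $z$. Then $g(z^i)-g(z)\ge\delta$ for all $i$. Applying (4.2) at $z$ gives $\delta\ge|x-z|\,\delta$. Thus $z\in N_1(x)$, a contradiction. ∎

We now raise all odd points outside the path. From an odd point of the path, the greedy algorithm of radius 2 can then advance by two flips or escape by one, and it prefers to advance.

**Theorem 4.1** *Fix an even integer $r\ge2$ and $\varepsilon\in(0,1)$.*

*(i) There are an integer-valued 2-exact function on $\{0,1\}^n$ and an initial point from which the greedy algorithm of radius $r$ makes at least $2^n/n^{O(1)}$ steps.*

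*(ii) For $n^2\le R\le2^{2^{(1-\varepsilon)n}}$, the maximum number of steps of this algorithm, over 2-exact functions on $\{0,1\}^n$ with integer values in $[0,R]$ and over initial points, is $\Theta(n\log R)$.*

*Both lower bounds hold for every way of breaking ties.*

*Proof* Let $b\ge r$ be even, and put $\theta=2b$ and $Q=2r+1$. Take a path of spread greater than $4b$ and length $M\ge(J+1)b$. In (4.1), set

$$w_{jb}=Q^{J-1-j}\qquad(j=0,\dots,J-1),$$

and set all other weights to zero. Then $F<2bQ^J$. Define $f=2bQ^J$ at the odd points outside the path, and $f=F$ elsewhere. By Lemma 4.2, $f$ is 2-exact.

We claim that, for odd $t<Jb$, the unique minimizer of $f$ over $N_r(p_t)$ is $p_{t+r}$. Let $a=b\lfloor t/b\rfloor$, so that $1\le t-a<b$.

The raised points cannot be minimizers. Every other competitor $y$ is even or lies on the path. Since $r$ is even, either $|y-p_t|\le r-1$ or $y=p_{t-r}$. In both cases,

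$$|y-p_a|\le t+r-a-1.\tag{4.4}$$

Compare the terms $(\theta-|\cdot-p_s|)_+$ at $y$ and at $p_{t+r}$.

- For $s<a$, we have $|y-p_s|\le t+r-s$. By the spread, the term at $p_{t+r}$ equals $(\theta-(t+r-s))_+$. The term at $y$ is therefore at least as large.
- For $s=a$, the term at $y$ is larger by at least 1, because of (4.4) and $t+r-a<\theta$.
- For $s>a$, the terms differ by at most $|y-p_{t+r}|\le2r$.

Since $\sum_{s>a}w_s<w_a/(Q-1)$, we obtain

$$f(y)-f(p_{t+r})\ge w_a-2r\sum_{s>a}w_s>0.$$

This proves the claim. Starting from $p_1$, the algorithm makes at least $Jb/r$ steps.

For (i), take $b=r$, use Lemma 3.1(i), and let $J=\lfloor M/b\rfloor-1$.

For (ii), use Lemma 3.1(ii) with $\varepsilon/2$. Take an even $b=\Theta(n)$ with $4b$ smaller than the spread, and let $J=\lfloor\log_Q(R/(2b))\rfloor$. The assumptions on $R$ give $J=\Omega(\log R)$ and $(J+1)b\le M$. This proves the lower bound. The upper bound is Theorem 2.1. ∎

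For vectors with exactly $m$ ones, a *$q$-exchange* replaces at most $q$ elements of the support.

**Corollary 4.1** *Let all vectors in $S$ have $m$ ones, and let the $q$-exchange neighborhood be exact for all linear perturbations of $f$. For $q=1$, the greedy algorithm over this neighborhood makes at most $m$ steps. For $q=2$, it can make $2^m/m^{O(1)}$ steps, even on the bases of a partition matroid with $2m$ elements.*

*Proof* The first statement follows from Theorem 2.2, since every move has two flips and all distances are at most $2m$. For the second, transfer the function of Theorem 4.1(i), with $r=2$, to $S=\{(y,\mathbf 1-y):y\in\{0,1\}^m\}$. Flips become exchanges, and linear functions on $S$ are affine functions of $y$. ∎

Similarly, let $k\ge5$ be a fixed odd integer, and repeat each coordinate $\lfloor k/2\rfloor$ times. On the resulting subset of the cube, $N_k$ is the original neighborhood $N_2$. This gives $2^{\Omega(n)}$ greedy steps of radius $k$ on a $k$-exact function.

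## 5 Other rules and larger neighborhoods

We first show that the divisor 2 in Theorem 2.2 cannot be reduced. The *$\alpha$-rule* chooses an improving move in $N_2$ of maximum score. The score is the improvement for a single flip, and the improvement divided by $\alpha$ for a double flip. The case $\alpha=\sqrt2$ is steepest descent in the Euclidean norm.

**Theorem 5.1** *For each fixed $\alpha\in[1,2)$, the $\alpha$-rule can make $2^n/n^{O(1)}$ steps on a 2-exact function on $\{0,1\}^n$.*

*Proof* Choose $\rho\in(0,1)$ close to 1, and then a large even $\theta$, so that

$$(1+\rho^2)(1-\rho^\theta)>\alpha(1+\rho^\theta).\tag{5.1}$$

Take a path of spread $2\theta+1$ from Lemma 3.1(i), and put $w_s=\rho^s$ for all even $s$. Obtain $f$ from $F$ by raising the odd points outside the path above $\max F$. By Lemma 4.2, $f$ is 2-exact.

Let $t$ be odd with $\theta+3\le t\le M-\theta-3$. The positive terms at $p_t$ are those with $|s-t|<\theta$. If those with $s<t$ have total weight $A$, then those with $s>t$ have total weight $\rho^\theta A$. A single flip therefore improves $f$ by at most $(1+\rho^\theta)A$.

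The function $F$ is affine on $N_1(p_t)$ and on $N_1(p_{t+2})$. Hence

$$F(p_t)-F(p_{t+1})=(1-\rho^\theta)A,\qquad F(p_{t+1})-F(p_{t+2})=\rho^2(1-\rho^\theta)A.$$

The same calculation shows that $p_{t-2}$ is worse than $p_t$. All remaining double flips lead to raised points. By (5.1), the rule moves to $p_{t+2}$. ∎

Next we show that Theorem 2.2 does not extend to all fixed $k$.

**Theorem 5.2** *There is a 5-exact function on $\{0,1\}^n$ on which steepest descent, with any radius, makes at least $2^n/n^{O(1)}$ steps from a suitable initial point.*

*Proof* Take a path of spread 11 from Lemma 3.1(i). Let $Z$ be the set of points within distance 1 of it. We first show that every face of dimension $d\ge6$ contains at least two antipodal pairs disjoint from $Z$.

Suppose that $d\le8$. The path points within distance 1 of the face have mutual distances at most 10, so they lie on a subpath that flips no coordinate twice. After reordering and complementing coordinates, their projections onto the face belong to the chain $\{1^u0^{d-u}:0\le u\le d\}$. Every point of $Z$ in the face is within distance 1 of this chain.

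For $d=6,7$, consider the points with $z_1\ne z_2$, $z_3\ne z_4$ and $z_5\ne z_6$. They have distance at least 2 from the chain and form at least four antipodal pairs. For $d=8$, the face contains at most $9\cdot9=81$ points of $Z$. A face of dimension $d\ge8$ therefore contains at most $81\cdot2^{d-8}$ such points, while it has $128\cdot2^{d-8}$ antipodal pairs. This proves the assertion.

It follows that every $f\ge0$ that vanishes outside $Z$ is 5-exact. Indeed, let $g=f+h$ with $h$ linear, let $x$ be nonoptimal for $g$, and let $y$ be a nearest better point. If $|x-y|\ge6$, the face spanned by $x$ and $y$ contains another antipodal pair $z,z'$ outside $Z$. Then

$$g(z)+g(z')=h(x)+h(y)\le g(x)+g(y)<2g(x),$$

which contradicts the choice of $y$.

Now let $\varphi_s$ equal 3 at $p_s$, equal 1 at the cube neighbors of $p_s$ other than $p_{s+1}$, and vanish elsewhere. Put

$$f=\sum_{s=0}^{M-1}4^{M-s}\varphi_s.$$

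For $t<M$ and $w=4^{M-t}$, we have $f(p_t)\ge3w$ and $f(p_{t+1})\le13w/16$. Every other cube neighbor of $p_t$ has value at least $w$. Thus the move to $p_{t+1}$ is the best single flip, and it gains more than $f(p_t)/2$. A move with several flips gains at most $f(p_t)/2$ per flip. Steepest descent therefore follows the whole path. ∎

Call an improving move from $x$ to $y$ *undominated* if $y$ minimizes $f$ over $N_{|y-x|}(x)$. Every rule that maximizes the improvement divided by a positive nondecreasing function of the number of flips makes undominated moves. This includes the greedy algorithm, steepest descent and the $\alpha$-rules above.

**Theorem 5.3** *There is an absolute constant $k_0$ with the following property. For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for $n^2\le R\le2^{2^{(1-\varepsilon)n}}$, one can find a $k_0$-exact function on $\{0,1\}^n$ with integer values in $[0,R]$, and an initial point, for which the following holds for all $1\le r\le cn$. Every sequence of undominated moves of at most $r$ flips that reaches an optimal solution has length at least*

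$$c\,\frac nr\log R.$$

By Theorem 2.1, this bound is tight for $r\ge k_0$.

*Proof* Put $k_0=55^9$. By Lemma 3.1(ii), applied with $\varepsilon/2$, there is a path of spread $9b$ and length at least $(J+2)b$, where

$$b=\Theta(n),\qquad J=\lfloor\log_{14}(R/(4b))\rfloor=\Omega(\log R).$$

Let $B_j$ be the set of the $b$ coordinates flipped between $p_{jb}$ and $p_{(j+1)b}$. Any nine consecutive sets $B_j$ are disjoint.

Let $d_j(y)$ be the weighted distance from $y$ to $p_{jb}$, with weight 3 on $B_j$, weight 0 on $B_{j+1}$, and weight 1 elsewhere. Define

$$\ell_j=3b-d_j,\qquad f=\sum_{j=0}^J14^{J-j}(\ell_j)_+.$$

Then $0\le f\le4b\cdot14^J\le R$.

*Exactness.* We use the Graver basis argument for separable convex functions; see [10]. Fix $x$. If $|\ell_j(x)|>3k_0$, the term $(\ell_j)_+$ has an affine minorant that agrees with it on $N_{k_0}(x)$. Every other index satisfies $|x-p_{jb}|\le4b+3k_0$. For $b>6k_0$, the spread shows that there are at most nine of these other indices. Let $A$ have one row for each of them, with entries $\ell_j(x^i)-\ell_j(x)\in[-3,3]$.

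By [7], every integer kernel vector of an integer matrix with $m$ rows and entries bounded in absolute value by $\Delta$ is a sum of integer kernel vectors in the same orthant, each of $\ell_1$-norm at most $(2m\Delta+1)^m$. Apply this to $A$ augmented by the negative identity matrix, and to the kernel vector $(\mathbf 1_I,A\mathbf 1_I)$. We obtain a partition of any flip set $I$ into parts $I_\nu$ of size at most $k_0$ such that the vectors $A\mathbf 1_{I_\nu}$ lie in a common orthant.

For a convex function $\phi$ and numbers $t_\nu$ without opposite signs,

$$\phi\Bigl(t+\sum_\nu t_\nu\Bigr)-\phi(t)\ge\sum_\nu\bigl(\phi(t+t_\nu)-\phi(t)\bigr).$$

Hence, for $g=f+h$ with $h$ linear, $g(x^I)-g(x)\ge\sum_\nu(g(x^{I_\nu})-g(x))$. Thus $f$ is $k_0$-exact.

*Undominated moves.* Call $p_{jb}^I$, with $I\subsetneq B_j$, a *track point* of position $jb+|I|$. Let $y$ be such a point with $j<J$, and let $1\le q\le b$. We claim that every minimizer of $f$ over $N_q(y)$ is a track point whose position exceeds that of $y$ by $q$.

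Suppose that $z\in N_q(y)$ is obtained by flipping $a$ coordinates of $B_j\setminus I$ and $e$ coordinates of $B_{j+1}$. It then uses at most $o=q-a-e$ other flips. Put

$$a^*=\min\{q,b-|I|\},\qquad e^*=q-a^*,\qquad\delta=a^*-a\ge0.$$

We have $e-e^*=\delta-o$. Flipping $a^*$ coordinates of $B_j\setminus I$ and $e^*$ coordinates of $B_{j+1}$ gives a track point $z^*$ of the required position. Choose these sets to overlap those of $z$ as much as possible. Then $|z-z^*|\le2(\delta+o)$.

We compare the terms of $f$ at $z$ and $z^*$.

- Terms with $i<j$ vanish at $z^*$. If $j-i\le5$, then $z^*$ differs from $p_{ib}$ on all of $B_i$. If $j-i\ge6$, then $|z^*-p_{ib}|\ge4b$. In both cases $d_i(z^*)\ge3b$.
- We have $\ell_j(z)\ge\ell_j(z^*)+3\delta-o$ and $\ell_j(z^*)\ge0$. Either $\ell_j(z^*)=0$, or $e^*=0$ and hence $o\le\delta$. In both cases, $(\ell_j(z))_+-(\ell_j(z^*))_+\ge(3\delta-o)_+$.
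- We have $\ell_{j+1}(z^*)\ge0$ and $\ell_{j+1}(z)-\ell_{j+1}(z^*)\ge-\delta-3(e-e^*)-o=2o-4\delta$.
- Each later function $(\ell_i)_+$ differs at $z$ and $z^*$ by at most $6(\delta+o)$. The total weight of these terms is less than $14^{J-j-1}/13$.

Using $14t_+\ge\frac32t$, we obtain

$$\frac{f(z)-f(z^*)}{14^{J-j-1}}\ge14(3\delta-o)_++2o-4\delta-\frac6{13}(\delta+o)\ge\frac{\delta+o}{26}.$$

A minimizer therefore has $\delta=o=0$, which proves the claim.

Start at $p_0$, and let $r\le b$. As long as the position is less than $Jb$, the current point is not optimal. Every undominated move of at most $r$ flips then leads to a track point and advances the position by at most $r$. At least $Jb/r$ moves are needed. ∎

## 6 Conclusions

Exactness under all linear perturbations does not make the greedy algorithm strongly polynomial, even for two flips or two exchanges. For two flips, the bound $O(n\log R)$ of [3] has the correct order throughout the range $n^2\le R\le2^{2^{(1-\varepsilon)n}}$. Dividing the improvement by the number of flips gives a linear bound for 2-exact functions, but not for 5-exact functions. For $k_0$-exact functions, an exponential number of steps remains possible with a search radius linear in $n$.

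Our constructions do not cover the greedy algorithm of radius 3 on 3-exact functions, or steepest descent on 3-exact and 4-exact functions. We have not tried to minimize $k_0$.
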